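# Knockoffs for Hidden Markov Models with Unknown Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoffs for hidden Markov models (HMMs) control the false discovery rate (FDR) when the parameters of the model are known. In applications, the parameters are fitted to the sample under analysis. We give a construction that covers this situation. It fits the model to noisy counts of short words, samples knockoffs from the fit, and resets a small random set of their entries to the original values. Fix the alphabet and a bound $K$ on the number of hidden states, and let the sample size $n$ exceed a fixed power of $\Gamma=\varepsilon^{-1}\log(3np)$, where $p$ is the number of variables. Then the knockoff+ filter at level $\alpha$ has FDR at most $e^\varepsilon\alpha+\varepsilon$, for every HMM with at most $K$ states, every response and every knockoff statistic. No auxiliary data are used. Wherever the model satisfies local positivity, separation and rank conditions, the output can be coupled with the knockoffs based on the true parameters so that, with high probability, each column differs in at most $\Gamma^{O(1)}\sqrt n$ entries. We also show that $O(\sqrt n)$ entries do not suffice, that exact exchangeability forces trivial knockoffs unless two rows nearly coincide, and that the rank condition cannot be dropped.

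## 1 Introduction

### 1.1 The need for knockoffs from a fitted model

A genome-wide association study looks for the few markers, among very many, that carry information about a trait. Model-X knockoffs [7] perform such a search with FDR control. They assume nothing about how the trait depends on the markers, and the analyst may measure importance with any algorithm. Sesia, Sabatti and Candès [18] brought the method to genetics by sampling exact knockoffs for hidden Markov models, the standard description of linkage disequilibrium.

Their theorem takes the parameters of the HMM as given. Their data analysis estimates several parameters per marker from the same individuals on whom the selection is performed. Their simulations with Lasso statistics suggest that this is harmless. It is natural to ask whether the full guarantee, for every response and every statistic, can be had when only the form of the model is known.

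### 1.2 The difficulty with hidden states

An estimate based on $n$ observations has error of order $n^{-1/2}$. This is just large enough for a statistic based on $n$ observations to tell a variable from its knockoff. Indeed, plug-in knockoffs can have FDR close to one even for independent covariates (Proposition 1).

For a Markov chain, the parameters can be eliminated by conditioning on the transition counts [13]. An HMM has no useful sufficient statistic (Proposition 2). One could approximate it by a chain of order $w$, with an error $\rho^w$ for some $\rho<1$. But to make this error smaller than $n^{-1/2}$, one needs more than $n$ patterns of length $w$, unless $\rho$ is small.

Our approach lets the fitted model account for the dependence, and uses local counts only to cancel the *error* of the fit. The part of this error that reaches beyond distance $w$ is roughly the product of $n^{-1/2}$ and a factor exponentially small in $w$. Windows of length about $\log\log(np)$ are therefore enough.

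### 1.3 Our contributions

Our main result is Theorem 2. For a fixed alphabet and a known bound on the number of states, it provides a polynomial-time construction with the following properties.

1. **Valid for every statistic.** The FDR is at most $e^\varepsilon\alpha+\varepsilon$ in finite samples. The parameters may vary freely along the sequence, and this bound needs no mixing or identifiability assumption.
2. **High-dimensional.** The only requirement on the sample size is $n\ge\Gamma^C$. Thus $p$ may be exponential in a small power of $n$.
3. **Close to the oracle.** Around any site where the model is regular, in the sense of Section 4.1, ignorance of the parameters costs at most $\Gamma^C\sqrt n$ of the $n$ entries of the knockoff column. This is optimal up to the factor $\Gamma^C$.

The main tool is a procedure that repairs approximate knockoffs (Theorem 1). It is not specific to HMMs. The exponent $C$ depends on the model class and is large, so our results establish what is possible and are not a tuned method for data analysis.

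### 1.4 Related works

Barber, Candès and Samworth [3] bound the FDR for all statistics when the estimated model is independent of the sample. Their bound is small when the estimation error is well below $n^{-1/2}$, which in general calls for an auxiliary sample much larger than $n$. We use their leave-one-out argument. Huang and Janson [13] construct exact knockoffs with unknown parameters for Gaussian and fully observed discrete graphical models. Theirs is the closest work to ours, and it relies on sufficiency.

Fan, Gao and Lv [9] and Fan, Gao, Lv and Xu [10] allow in-sample estimation. They obtain asymptotic control for particular statistics, under conditions on the response. The comparison with oracle knockoffs through a coupling comes from [9]. Niu et al. [15] study in-sample fitting for single conditional independence tests, where validity depends on the statistic. Semi-knockoffs [16] avoid the construction of a knockoff matrix.

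We also borrow three devices. Adding noise to an estimate before conditioning on it is the idea of approximate co-sufficient sampling [4], which gives total variation bounds for a single test. Our noise is the Laplace mechanism [8]. Knockoffs are set equal to the originals, for whole rows, in the data recycling of [2].

## 2 Controlled variable selection via knockoffs

### 2.1 Problem statement

We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$. Each $X_i=(X_{i1},\dots,X_{ip})$ has law $P$ on $\mathcal X^p$, where $\mathcal X$ is an ordered alphabet of size $d\ge2$. We write $X$ for the $n\times p$ matrix. Variable $j$ is *null* if it is independent of the response given the other variables.

A *generator* produces a matrix $\tilde X$ from $X$ and independent randomness. A *statistic* is a function $W\in\mathbb R^p$ of $(X,\tilde X,Y)$ such that swapping the $j$th columns of $X$ and $\tilde X$ changes the sign of $W_j$ and nothing else. The knockoff+ filter [1] selects $\{j:W_j\ge\tau\}$. Here $\tau$ is the smallest nonzero value among the $|W_k|$ for which
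$$1+\#\{k:W_k\le-\tau\}\le\alpha\,\#\{k:W_k\ge\tau\},$$
and $\tau=\infty$ if there is none. The FDR is the expected fraction of nulls among the selections, with $0/0=0$.

### 2.2 Approximate exchangeability

Let $s$ be a discrete *state* that records $X$ and the random choices of the generator, and let $\mu$ be its probability mass function. Suppose that $\sigma_j$ is an involution on states that swaps the $j$th columns of $X$ and $\tilde X$ and preserves their other columns. Put
$$L_j=\log\frac{\mu(s)}{\mu(\sigma_js)} .$$

**Lemma 1 (after [3]).** *For every response and statistic,* $\mathrm{FDR}\le e^\varepsilon\alpha+\mathbb P[\max_jL_j>\varepsilon]$.

*Proof.* Let $\tau_j$ be the threshold computed with $|W_j|$ in place of $W_j$. When $\max_jL_j\le\varepsilon$, the false discovery proportion is at most
$$\alpha\sum_{j\text{ null}}\frac{\mathbf 1\{W_j\ge\tau_j,\ L_j\le\varepsilon\}}{1+\#\{k\ne j:W_k\le-\tau_j\}}.$$
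For null $j$, the law of $Y$ is the same given $s$ and given $\sigma_js$. Changing variables by $\sigma_j$ in the $j$th term bounds the expectation by
$$e^\varepsilon\alpha\;\mathbb E\sum_j\frac{\mathbf 1\{W_j\le-\tau_j\}}{1+\#\{k\ne j:W_k\le-\tau_j\}}.$$
Suppose $W_j\le-\tau_j$ and $W_k\le-\tau_k$. The counts that define the two thresholds agree at all levels up to $\min(\tau_j,\tau_k)$, so $\tau_j=\tau_k$. Hence the last sum is at most one. ∎

## 3 Repairing approximate knockoffs

A single binary variable shows the idea. Draw a knockoff $X'$ from an estimated frequency. The rows in which $X$ and $X'$ differ are of two kinds, $(1,0)$ and $(0,1)$, and one kind has a surplus of order $\sqrt n$. Choose that many rows of this kind at random, and reset their knockoffs to the original values. A swap of the two columns now preserves the column sum, and hence the likelihood, whatever the true frequency.

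For a sequence we must balance many overlapping patterns at once. The resets made for one pattern disturb each of the others by about $n^{1/4}$, and this asymmetry could reveal which column is the knockoff. We hide it by aiming at a random imbalance of size $n^{1/3}$, which is still negligible compared with $\sqrt n$.

### 3.1 The algorithm

Fix integers $1\le b\le w$. A *Laplace variable of scale $v$* is a random integer with probabilities proportional to $e^{-|k|/v}$.

A *fit* consists of a positive probability mass function $\hat P$ on $\mathcal X^p$, a set $J$ of *active* sites, and a Markov kernel $\kappa$. The kernel may change only active coordinates. It must be an exact knockoff sampler for $\hat P$, meaning that $\hat P(x)\kappa(x'|x)$ is invariant under each swap $x_j\leftrightarrow x'_j$.

Given matrices $X$ and $X'$, define the *masks* $M_{ij}=\{X_{ij},X'_{ij}\}$ and the *signs* $e_{ij}=\operatorname{sgn}(X_{ij}-X'_{ij})\in\{-1,0,1\}$. A *contrast* is a pair $a=(T,\omega)$. Here $T$ is a nonempty set of sites of diameter at most $2w$, and $\omega$ is a pattern of masks on the sites within distance $w$ of $T$. Set
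$$\phi_a(i)=\mathbf 1\{\text{row }i\text{ has pattern }\omega\}\prod_{k\in T}e_{ik},\qquad N_a=\sum_i|\phi_a(i)|,\qquad D_a=\sum_i\phi_a(i).$$
We call $a$ *common* if $N_a\ge n^{5/6}$. This depends on the masks only. Let $\mathcal A_j$ be the set of contrasts with $j\in T$. Its size is at most $2^{4w}d^{2(4w+1)}\le A:=d^{14w}$.

**Algorithm 1 (Repaired knockoffs).**

1. For each interval of $b$ sites and each word of length $b$, count the rows of $X$ that show this word on this interval. Add independent Laplace variables of scale $\sqrt n$ to the counts, and clip them to $[0,n]$.
2. Compute a fit $(\hat P,J,\kappa)$ from the noisy counts alone.
3. Draw $X'_i\sim\kappa(\cdot|X_i)$ independently for each row.
4. Independently for each common contrast $a$, draw a Laplace variable $\xi_a$ of scale $n^{1/3}$ and put $k_a=D_a-\xi_a$. Choose a uniformly random set $R_a$ of $|k_a|$ rows from $\{i:\phi_a(i)=\operatorname{sgn}k_a\}$. If there are too few such rows, put $R_a=\emptyset$. For the other contrasts, put $k_a=0$ and $R_a=\emptyset$.
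5. Let $R^j=\bigcup_{a\in\mathcal A_j}R_a$. Return $\tilde X_{ij}=X_{ij}$ if $i\in R^j$, and $\tilde X_{ij}=X'_{ij}$ otherwise.

The state consists of $X$, the noisy counts, $X'$ and all pairs $(k_a,R_a)$. The involution $\sigma_j$ exchanges $X_{ij}$ and $X'_{ij}$ for all $i\notin R^j$, and leaves the rest of the state alone. It therefore swaps the $j$th columns of $X$ and $\tilde X$, as Lemma 1 requires.

### 3.2 Its guarantee

Let $h=P/\hat P$. Write $x^{j\to y}$ for $x$ with its $j$th letter replaced by $y$, and put
$$g_j(x,y)=\log h(x)-\log h(x^{j\to y}).$$
A fit is *$(\delta,\gamma)$-accurate* if, for all $j\in J$, all $y\in\mathcal X$ and all $x,x'$ in the support of $P$,

- $|g_j(x,y)|\le\delta$;
- $|g_j(x,y)-g_j(x',y)|\le\gamma$ whenever $x$ and $x'$ agree on $[j-w,j+w]$.

**Theorem 1 (Repair).** *There is a universal constant $c_0$ with the following property. Let $P$ and the fitting rule be arbitrary, let $\delta,\gamma>0$ and $\varepsilon\in(0,1)$, and put*
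$$\lambda=5wd^b\log(n+1)+\log(40pA^2/\varepsilon),\qquad B=A+\lambda+\delta\sqrt n .$$
*Suppose $n\ge B^{c_0}$. Outside an event of probability $\varepsilon/2$, if the fit is $(\delta,\gamma)$-accurate, then for all $j$*
$$|R^j|\le B^{c_0}\sqrt n,\qquad L_j\le n\delta\gamma+2\gamma\sqrt{n\lambda}+B^{c_0}n^{-1/12}. \tag{1}$$

The proof is in Appendix A. Without repair, the corresponding bound for an independent fit has the form $n\delta^2+\delta\sqrt{n\log p}$, as in [3]. The repair replaces one factor $\delta$ in each term by $\gamma$, which measures only the nonlocal part of the error.

## 4 Knockoffs for an unknown hidden Markov model

### 4.1 Hidden Markov models

A $K$-state HMM has a latent Markov chain $Z_1,\dots,Z_p$ with transition probabilities $Q_j(l|k)=\mathbb P[Z_j=l\mid Z_{j-1}=k]$. Given the chain, the letters are independent, with laws $f_j(\cdot|Z_j)$. Models with fewer states are included, since states may be unreachable.

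The sampler of [18, Algorithm 3] first draws $Z$ from its conditional law given the observed row. It then draws $\tilde Z_1,\tilde Z_2,\dots$ in turn. At an interior site, the probability of $\tilde Z_k=l$ is proportional to $v_k(l)\,Q_{k+1}(Z_{k+1}|l)$, where
$$v_k(l)=\frac{Q_k(l|Z_{k-1})\,Q_k(l|\tilde Z_{k-1})}{\mathcal N_{k-1}(l)},\qquad \mathcal N_k(l')=\sum_lv_k(l)\,Q_{k+1}(l'|l), \tag{2}$$
and $0/0=0$. At the ends, $v_1$ is the initial law and $Q_{p+1}\equiv1$. Finally it emits a letter from each $f_k(\cdot|\tilde Z_k)$. By [18, Theorem 1], the result is an exact knockoff. The *oracle knockoffs* $X^*$ are obtained by applying this sampler to each row with the true parameters.

Fix an integer $m\ge1$ and put $I_j=[j-m-1,j+m]$. Let $H_c$ be the $d^m\times d^m$ matrix of joint probabilities of the $m$ letters ending at site $c$ and the $m$ letters that follow. The model is *$\eta$-regular at $j$* if $I_j\subset[1,p]$ and:

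- **(R1) Positivity.** All values of $Q_j$ and $f_j$ are at least $\eta$.
- **(R2) Separation.** For $c\in\{j-1,j\}$ and $k\ne l$, we have $\max_x|f_c(x|k)-f_c(x|l)|\ge\eta$.
- **(R3) Rank.** For $c\in\{j-2,j-1,j\}$, the $K$th singular value of $H_c$ is at least $\eta$.

These conditions involve only the restriction of the model to $I_j$. They are of the kind used in spectral learning of HMMs [12, 14].

### 4.2 Parameter estimation

Let $\varepsilon\in(0,1/2]$ and $\Gamma=\varepsilon^{-1}\log(3np)$. Put
$$b=2m+2,\qquad t=C_1\Gamma/\sqrt n,\qquad \ell=2\lceil C_2\log n\rceil,\qquad w=b+\lceil C_3\log\Gamma\rceil .$$
The constants are chosen in the proofs. They depend only on $(K,d,m,\eta)$, as do all constants implied by $O(\cdot)$ in this section and in Appendix B.

**Algorithm 2 (Fitting rule).**

1. For each $j$ with $I_j\subset[1,p]$, search the $K$-state HMMs on $I_j$ whose parameters are multiples of $1/n$. Look for one that is $\eta/2$-regular at $j$ and whose word probabilities are within $2t$ of the noisy counts divided by $n$. If there is one, call $j$ *accepted* and keep the first such local model.
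2. Define an HMM $\hat P$ from left to right, with uniform initial law. At an accepted site $j$, take $\hat Q_j$ and $\hat f_j$ from the local model. If $j-1$ is also accepted, first relabel the local model's states at $j-1$ so that its emission laws there best match $\hat f_{j-1}$ in the maximum norm. At all other sites use uniform probabilities.
3. Call $j$ active if all sites in $[j-\ell,j+\ell]$ are accepted.
4. Let $\kappa$ run the sampler of [18] for $\hat P$ and then restore the original letter at every inactive site.

The restoration in step 4 commutes with swaps at active sites and makes the other swaps trivial. Hence $\kappa$ is exact for $\hat P$. Where the data do not certify a regular model, the knockoff equals the original and the variable is never selected.

### 4.3 The main result

**Theorem 2 (Knockoffs for an unknown HMM).** *For all $K,d,m,\eta$ there is a constant $C$ with the following property. Suppose $n\ge\Gamma^C$, and let the rows of $X$ follow any HMM with at most $K$ states. Algorithm 1, with the fit of Algorithm 2, produces $\tilde X$ in at most $p\,n^C$ operations, and:*

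*(i) For every response, every statistic and every $\alpha$,*
$$\mathrm{FDR}\le e^\varepsilon\alpha+\varepsilon .$$

*(ii) Given $X$, the matrices $\tilde X$ and $X^*$ can be coupled so that the following holds with overall probability at least $1-2\varepsilon$. For every $j$ such that the model is $\eta$-regular throughout $[j-C\log n,\ j+C\log n]$,*
$$\#\{i:\tilde X_{ij}\ne X^*_{ij}\}\le\Gamma^C\sqrt n .$$

For $\varepsilon<\alpha$, running the filter at level $e^{-\varepsilon}(\alpha-\varepsilon)$ gives FDR at most $\alpha$. If $\log p=n^{o(1)}$ and $\varepsilon=1/\log n$, the fraction of entries in (ii) is $n^{-1/2+o(1)}$.

The proof uses two lemmas, proved in Appendix B under the assumption $n\ge\Gamma^C$. Let $\mathcal E$ be the event that every noisy count, divided by $n$, is within $t$ of the true probability of its word.

**Lemma 2 (Accuracy).** *There is $\rho<1$, depending only on $\eta$, such that on $\mathcal E$ the fit is $(\delta,\gamma)$-accurate with $\delta=O(t)$ and $\gamma=O(t\rho^{w/2}+1/n)$.*

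**Lemma 3 (Stability of the sampler).** *On $\mathcal E$, for each row $x$ in the support of $P$, the kernel $\kappa(\cdot|x)$ and the oracle sampler admit a coupling with the following property. If the model is $\eta$-regular throughout $[j-\ell,j+\ell]$, the two outputs differ at $j$ with probability $O(\ell t)$.*

*Proof of Theorem 2.* Hoeffding's inequality and the Laplace tail bound give
$$\mathbb P[\mathcal E^c]\le2pd^b\big(e^{-nt^2/2}+e^{-t\sqrt n/2}\big)\le\varepsilon/2$$
when $C_1$ is large. Apply Theorem 1 with the values $\delta,\gamma$ of Lemma 2. Since $\lambda=O(w\Gamma)$,
$$n\delta\gamma+2\gamma\sqrt{n\lambda}=O\big(\Gamma^2\sqrt w\,\rho^{w/2}\big)+O\big(\Gamma^2\sqrt{w/n}\big).$$
We have $\Gamma\ge1/\varepsilon\ge2$, so a large $C_3$ makes the first term at most $\varepsilon/3$. With this choice $B\le\Gamma^{O(1)}$. A large $C$ then ensures $n\ge B^{c_0}$ and makes both the second term and $B^{c_0}n^{-1/12}$ at most $\varepsilon/3$.

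Thus, with probability at least $1-\varepsilon$, the event $\mathcal E$ holds, $\max_jL_j\le\varepsilon$, and $\max_j|R^j|\le\Gamma^{O(1)}\sqrt n$. Lemma 1 gives (i).

For (ii), condition on $X$ and the noisy counts. On $\mathcal E$, couple $X'$ and $X^*$ by Lemma 3, independently across rows. By Hoeffding's inequality, except with probability $\varepsilon$, each column in question has at most
$$O(n\ell t)+\sqrt{n\log(p/\varepsilon)}=O(\Gamma^2\sqrt n)$$
disagreements. The repair adds at most $|R^j|$ more.

Finally, each local search involves a bounded number of parameters, and each row has at most $p4^w$ nonzero contrasts. The number of operations is therefore $p\,n^{O(1)}$. ∎

### 4.4 Genotype models

The analysis in [18] uses the fastPHASE model [17] with $k$ haplotype motifs. Its hidden states are the $K=k(k+1)/2$ unordered pairs of motifs. Take $m=k$. For almost every value of the parameters, every site with $I_j\subset[1,p]$ is $\eta$-regular for some $\eta>0$.

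Indeed, positivity holds in the interior of the parameter space. Separation holds when the motifs have distinct allele frequencies, since the law of a genotype determines the pair of frequencies. For the rank, take no recombination, and let motif $u$ carry allele one exactly at the sites congruent to $u$ modulo $k$. Any $k$ consecutive genotypes then reveal the hidden pair, so $H_c$ has rank $K$. Some $K\times K$ minor is therefore a nonzero analytic function of the parameters, and it vanishes only on a null set.

## 5 Limits of the construction

The following results are proved in Appendix C. The first shows that plug-in knockoffs need repair, and that $\sqrt n$ is the right scale. It concerns the case $K=1$.

**Proposition 1 ($O(\sqrt n)$ entries are not enough).** *Let the covariates be independent $\pm1$ variables. Fix $\alpha\in(0,1)$ and $c>0$. There is $p_0$ such that the following hold for any given set of $p_0$ columns and all large $n$.*

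*(a) Let the means be zero, and draw the entries of $X'$ independently from the empirical law of their column. There is a statistic such that any $\tilde X$ that differs from $X'$ in at most $c\sqrt n$ entries of each given column has $\mathrm{FDR}\ge0.99$ for a constant response.*

*(b) For every generator there are means in $[-1/2,1/2]$ such that, under any coupling given $X$, some given column of $\tilde X$ differs from that of $X^*$ in more than $c\sqrt n$ entries with probability at least $0.99$.*

The second explains why we settle for approximate exchangeability.

**Proposition 2 (Exact knockoffs are trivial).** *Suppose that a generator makes the law of $(X,\tilde X)$ invariant under column swaps for every two-state HMM. Then $\tilde X=X$ whenever any two rows of $X$ differ in at least two places.*

The third shows that positivity, although it makes the model mix exponentially fast, does not suffice.

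**Proposition 3 (The rank condition cannot be dropped).** *Fix $\alpha\in(0,1)$, $c>0$, and a stretch of $\lceil1/\alpha\rceil(\lceil4\log_2n\rceil+1)$ consecutive sites. Suppose that, for independent fair $\pm1$ covariates, a generator changes at least $cn$ entries in each column of the stretch with probability tending to one. Then its worst-case FDR tends to one. The worst case is taken over responses, statistics, and four-state HMMs whose transition and emission probabilities are all at least $0.01$.*

Fair coins form a four-state HMM satisfying (R1) and (R2): take independent uniform states that emit $+1$ with probabilities $0.2,0.4,0.6,0.8$. The oracle knockoffs of this model change about $n/2$ entries per column. So without (R3), no generator can have both properties of Theorem 2.

## 6 Discussion

For regular hidden Markov covariates, the guarantee of knockoffs survives in-sample estimation at the price of altering a vanishing fraction of the entries. Several questions remain.

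- **Constants.** Our exponent $C$ deteriorates as the chain mixes more slowly, and $\eta$ may be very small for real genotypes. A practical version would balance a much shorter list of contrasts.
- **Other fits.** We require the fit to be a function of noisy word counts. The results do not cover maximum likelihood on the full sample.
- **Power.** Theorem 2(ii) compares knockoff matrices. What it implies about power depends on the sensitivity of the chosen statistic to a small fraction of the entries.
- **Other models.** Theorem 1 applies to any discrete sequence model for which an accurate fit is available. Theorem 2 assumes that the covariates follow an HMM exactly.

## Appendices

### A Proof of Theorem 1

We write $u\lesssim v$ if $|u|\le B^{c}v$ for a universal constant $c$. Since $B\ge2$, this notation absorbs numerical constants, as well as factors $A$, $w$, $\lambda$ and $\delta\sqrt n$. We take $c_0$ large compared with the finitely many exponents that occur.

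Let $N_a^\pm$ be the number of rows with $\phi_a(i)=\pm1$. The probability of a state is
$$\mu(s)=\prod_ih(X_i)\,\hat P(X_i)\kappa(X'_i|X_i)\ \cdot\ \mathbb P[\text{noisy counts}\mid X]\ \cdot\prod_{a\text{ common}}\pi(D_a-k_a)\binom{N_a^{\operatorname{sgn}k_a}}{|k_a|}^{-1}. \tag{3}$$
Here $\pi$ is the Laplace law of scale $n^{1/3}$. The binomial coefficient is replaced by one if $k_a=0$ or if there are too few rows.

Fix $j$, and put $V=[j-2w,j+2w]$. Unless stated otherwise, contrasts below belong to $\mathcal A_j$, so their sets $T$ lie in $V$. If $j$ is inactive, then $R^j=\emptyset$ and $L_j=0$. Call a state *bad* if the fit is accurate, $j$ is active, and (1) fails at $j$. It suffices to show that bad states have probability at most $\varepsilon/(2p)$.

**Step 1: decoupling the fit from the data.** At most $5wd^b$ counts concern intervals that meet $V$. Let $\mu^\nu$ be the law of the state when these noisy counts are not drawn but are set to a fixed vector $\nu$. On states with this value $\nu$ we have $\mu\le\mu^\nu$, since $\mu^\nu$ omits a factor of (3) that is at most one. There are at most $(n+1)^{5wd^b}$ vectors $\nu$. By the definition of $\lambda$, it is enough to prove
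$$\mu^\nu(\text{bad})\le20A^2e^{-\lambda}. \tag{4}$$
The quantity $L_j$, and hence the set of bad states, is still defined through $\mu$.

Under $\mu^\nu$, condition on the columns of $X$ outside $V$, on the remaining noisy counts, and on all masks. This fixes the fit, and we may assume that it is accurate and that $j$ is active. The product $\hat P\kappa$ depends only on the masks. The likelihood of the remaining counts does not involve $V$.

Consequently, the nonzero signs in $V$ are independent across rows, with weights proportional to $h(X_i)$. Flipping one sign changes the weight by a factor in $[e^{-\delta},e^\delta]$. So each row has a density within $e^{\pm(4w+1)\delta}$ of one with respect to uniform signs. In particular the density is at most two. We write $\mathbb E_0$ for expectation under uniform signs.

We use the following consequence of Hoeffding's inequality.

> $(*)$ Let $F(i)\lesssim1$ be a function of the signs of row $i$ in $V$. Suppose that at most $N$ of these functions are not identically zero, and that $\sum_i\mathbb E_0F(i)=0$. Then $\sum_iF(i)\lesssim\sqrt N$, except with probability $2e^{-\lambda}$.

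Indeed, the mean of the sum is $\lesssim Nn^{-1/2}\le\sqrt N$, and its deviation is $\lesssim\sqrt{N\lambda}$.

**Step 2: expanding the error of the fit.** Put $\langle F,G\rangle=\sum_i\mathbb E_0[F(i)G(i)]$. The functions $\phi_a$ are orthogonal. Two of them with the same $T$ have disjoint supports, and two with different $T$ involve different products of signs. Also $\langle\phi_a,\phi_a\rangle=N_a$.

Call $F$ *local* if $F(i)$ is a fixed function of the masks and signs of row $i$ on $[j-w,j+w]$, and is odd in $e_{ij}$. For each mask pattern, expand $F$ in products of signs. Only products containing $e_{ij}$ occur. The pattern of every contrast in $\mathcal A_j$ covers $[j-w,j+w]$. Hence a local $F$ is a linear combination of the $\phi_a$, with coefficients bounded by $\max|F|$.

Let $g(i)=g_j(X_i,X'_{ij})$, which is odd in $e_{ij}$. It is within $\gamma$ of a local function. To see this, take each configuration of letters on $[j-w,j+w]\setminus\{j\}$ that occurs in the support of $P$, and evaluate $g_j$ at one fixed completion of it in the support.

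Project $g$ orthogonally onto the span of the $\phi_a$, and write
$$g=\sum_a\beta_a\phi_a+r .$$
Then $|\beta_a|\le\delta$, where $\beta_a=0$ if $N_a=0$. The remainder $r$ is odd in $e_{ij}$ and satisfies
$$r(i)\lesssim n^{-1/2},\qquad\langle r,r\rangle\le n\gamma^2 .$$
Under the actual conditional law, $\sum_i\mathbb E\,r(i)^2\le2n\gamma^2$. Oddness gives $|\mathbb E\,r(i)|\le\tanh(\delta/2)\,\mathbb E|r(i)|$. By Cauchy–Schwarz, $|\sum_i\mathbb E\,r(i)|\le n\delta\gamma$. Bernstein's inequality now gives, except with probability $2e^{-\lambda}$,
$$\Big|\sum_ir(i)\Big|\le n\delta\gamma+2\gamma\sqrt{n\lambda}+2\lambda\max|r|. \tag{5}$$

**Step 3: the reset rows.** Let $\mathcal F$ consist of the functions $\phi_a$ and $\sqrt n\,r$. Each is $\lesssim1$ and odd in $e_{ij}$. Apply $(*)$ to $\phi_a$, and to $F\phi_a$ and $F|\phi_a|$ for every other member $F$ of $\mathcal F$. Since $\mathbf 1\{\phi_a=\pm1\}=(|\phi_a|\pm\phi_a)/2$, we obtain
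$$D_a\lesssim\sqrt{N_a},\qquad\sum_{i:\,\phi_a(i)=\pm1}F(i)\lesssim\sqrt{N_a}. \tag{6}$$
Also $|\xi_a|\le\lambda n^{1/3}$, except with probability $2e^{-\lambda}$. For common $a$ it follows that $k_a\lesssim\sqrt{N_a}$, that $N_a^\pm\ge N_a/3$, and that there are enough rows to choose $R_a$. In particular $|R^j|\lesssim\sqrt n$.

Now condition on the signs and on the $\xi_a$. The sets $R_a$ are independent, and Hoeffding's inequality holds for sampling without replacement [11]. Let $a$ be common.

- For $F\in\mathcal F$ other than $\phi_a$, the sum $\sum_{i\in R_a}F(i)$ has mean $\lesssim|k_a|/\sqrt{N_a}\lesssim1$, by (6).
- For $a'\ne a$ and given $R_{a'}$, the size of $R_a\cap R_{a'}$ has mean at most $3|k_ak_{a'}|/N_a\lesssim n^{1/12}$.

In both cases the deviation is $\lesssim\sqrt{|k_a|}\lesssim n^{1/4}$, except with probability $2e^{-\lambda}$. Summing over the sets $R_a$ and correcting for their intersections, we find
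$$\sum_{i\in R^j}\phi_a(i)=k_a+E_a\quad\text{with }E_a\lesssim n^{1/4},\qquad\sum_{i\in R^j}r(i)\lesssim n^{-1/4}. \tag{7}$$
The imbalance that remains is
$$U_a=\sum_{i\notin R^j}\phi_a(i)=D_a-k_a-E_a .$$
For common $a$ it equals $\xi_a-E_a\lesssim n^{1/3}$. For the other contrasts, (6) gives $U_a\lesssim n^{5/12}$.

We have excluded fewer than $10A^2$ events, each of probability at most $2e^{-\lambda}$. To prove (4), it remains to bound $L_j$ outside these events.

**Step 4: the effect of a swap.** We examine the three factors of (3).

The first contributes
$$\sum_{i\notin R^j}g(i)=\sum_a\beta_aU_a+\sum_ir(i)-\sum_{i\in R^j}r(i).$$
The first sum on the right is $\lesssim n^{-1/2}n^{5/12}=n^{-1/12}$. The other two are bounded in (5) and (7).

For the second factor, only words on intervals containing $j$ matter. The change in the indicator of such a word, when $e_{ij}$ is flipped, is a local function bounded by one. So its count changes by at most $\sum_a|U_a|\lesssim n^{5/12}$. Shifting a count by $k$ changes the log-probability of any clipped noisy value by at most $|k|/\sqrt n$. There are at most $bd^b\le A$ such counts, so their contribution is $\lesssim n^{-1/12}$.

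In the third factor, contrasts outside $\mathcal A_j$ are unaffected by $\sigma_j$. Take a common $a\in\mathcal A_j$. The rows of $R_a$ lie in $R^j$, so they keep their values of $\phi_a$. The sum $D_a$ becomes $D_a-2U_a$. The argument of $\pi$ therefore changes from $\xi_a$ to $-\xi_a+2E_a$. Since $\pi$ is symmetric, $\log\pi$ changes by at most $2|E_a|n^{-1/3}\lesssim n^{-1/12}$.

The numbers $N_a^\pm$ change by $|U_a|$. They exceed $|k_a|$ by at least $N_a/4$, both before and after the swap. Hence the logarithm of the binomial coefficient changes by at most
$$4|k_aU_a|/N_a\lesssim n^{1/3}/\sqrt{N_a}\le n^{-1/12}.$$
Adding these contributions gives (1). ∎

### B Proofs for hidden Markov models

We work on $\mathcal E$. Since $n\ge\Gamma^C$, we may assume that $t$ is smaller than any given constant. We regard $Q_c$ as the matrix with $(k,l)$ entry $Q_c(l|k)$. Let $O_c(x)$ be the diagonal matrix with entries $f_c(x|\cdot)$, and put $\Psi_c(x)=Q_cO_c(x)$.

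**Lemma 4 (Local identification).** *Every $\eta$-regular site is accepted. The states of the true model can be relabeled, site by site, so that $Q_j=\hat Q_j+O(t)$ and $f_j=\hat f_j+O(t)$ at every accepted site.*

*Proof.* For the first claim, round the parameters of the true model on $I_j$ to the grid. This changes word probabilities and singular values by $O(1/n)$.

For the second claim we use the observable representation of [12, 14]. Let $j$ be accepted, and mark the quantities of its local model with a bar. The word probabilities of the true and local models on $I_j$ differ by at most $3t$. Nothing else is assumed about the true model.

For $c\in\{j-2,j-1,j\}$, factor $H_c=F_cG_c$. Here $F_c[u,k]$ is the probability that the word $u$ ends at $c$ and $Z_c=k$. Likewise, $G_c[k,v]$ is the probability that the word $v$ follows, given $Z_c=k$. By (R3) for the local model, the pseudoinverses $\bar F_c^+$ and $\bar G_c^+$ are bounded. Put
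$$S_c=\bar F_c^+F_c,\qquad S_c'=G_c\bar G_c^+ .$$
These $K\times K$ matrices are bounded, and $S_cS'_c=\bar F_c^+H_c\bar G_c^+=I+O(t)$. So $S_c^{-1}=S'_c+O(t)$.

Let $c\in\{j-1,j\}$. The entries of $F_{c-1}\Psi_c(x)G_c$ are word probabilities on $[c-m,c+m]\subset I_j$. Therefore
$$S_{c-1}Q_cO_c(x)S_c^{-1}=\bar Q_c\bar O_c(x)+O(t),\qquad S_{c-1}Q_cS_c^{-1}=\bar Q_c+O(t), \tag{8}$$
where the second relation is the sum of the first over $x$. The matrix $\bar G_{c-1}$ is $\bar Q_c$ times a bounded matrix, so $\bar Q_c$ has a bounded inverse. Combining the two relations gives $S_cO_c(x)S_c^{-1}=\bar O_c(x)+O(t)$, that is,
$$S_c[k,l]\,\big(f_c(x|l)-\bar f_c(x|k)\big)=O(t)\quad\text{for all }k,l,x. \tag{9}$$
By (R2) for the local model, each column of $S_c$ has at most one entry that is not $O(t)$. Moreover,
$$S_c\mathbf 1=\bar F_c^+\big(\bar F_c\mathbf 1+O(t)\big)=\mathbf 1+O(t),$$
so each row has at least one such entry. Thus $S_c$ is within $O(t)$ of a permutation matrix.

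After relabeling, (8) and (9) show that $f_{j-1}$, $Q_j$ and $f_j$ are within $O(t)$ of the local model's values. If $j-1$ is also accepted, separation ensures that the matching in step 2 of Algorithm 2 pairs the labels that correspond to the same true state. The relabelings are therefore consistent. ∎

At accepted sites, the entries of $Q_k$, $\hat Q_k$, $\Psi_k(x)$ and $\hat\Psi_k(x)$ thus lie in $[\eta^2/16,1]$. Corresponding entries of the two models differ by factors $e^{O(t)}$.

We use Hilbert's projective distance $\max_{k,l}\log(u_kv_l/u_lv_k)$ between positive vectors $u$ and $v$. A matrix with entries in $[\eta^2/16,1]$ maps all nonzero nonnegative vectors into a set of bounded diameter. By Birkhoff's theorem [5], it contracts the distance by a factor $\rho<1$ depending only on $\eta$. Positive diagonal scalings and entrywise reciprocals preserve the distance. Perturbing a matrix by factors $e^{O(t)}$ moves each image by $O(t)$.

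Consider a law on hidden paths proportional to a product of such matrices, with nonnegative boundary vectors at the two ends. The law of $(z_{k-1},z_k)$ is determined by the $k$th matrix, a forward vector and a backward vector. Hence:

> (F) Changing matrices or boundary vectors at distance at least $s\ge1$ from $k$ changes the law of $(z_{k-1},z_k)$ by $O(\rho^s)$ in total variation.

**Proof of Lemma 2.** Let $j$ be active and $P(x)>0$. Then
$$P(x)=u^\top\prod_{|k-j|\le\ell}\Psi_k(x_k)\;v,$$
where the nonzero nonnegative vectors $u,v$ do not depend on $x_j$. The ratio $P(x^{j\to y})/P(x)$ is the posterior mean of $f_j(y|Z_j)/f_j(x_j|Z_j)$, a function bounded above and away from zero. By (F), replacing $u$ and $v$ by $\mathbf 1$ changes the logarithm of this ratio by $O(\rho^\ell)$. This is $O(1/n)$ when $C_2$ is large. The same holds for $\hat P$. Therefore
$$g_j(x,y)=\Lambda(x)-\Lambda(x^{j\to y})+O(1/n),\qquad\Lambda(x)=\log\frac{\mathbf 1^\top\prod_k\Psi_k(x_k)\mathbf 1}{\mathbf 1^\top\prod_k\hat\Psi_k(x_k)\mathbf 1}.$$

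Let $\psi_k=O(t)$ be the logarithm of the ratio between the $(z_{k-1},z_k)$ entries of $\Psi_k(x_k)$ and $\hat\Psi_k(x_k)$. Let $\mathbb E_{\theta,x}$ refer to the path law whose matrices are the entrywise products $\Psi_k(x_k)^\theta\hat\Psi_k(x_k)^{1-\theta}$. Differentiating the logarithm of its normalizing constant gives
$$\Lambda(x)=\int_0^1\sum_k\mathbb E_{\theta,x}\psi_k\,d\theta .$$
By (F), the $k$th term contributes $O(t\rho^{|k-j|})$ to $\Lambda(x)-\Lambda(x^{j\to y})$. Summing over $k$ gives $\delta=O(t)$.

Now let $x$ and $x'$ agree on $[j-w,j+w]$. The terms with $|k-j|>w/2$ contribute $O(t\rho^{w/2})$ to each of $g_j(x,y)$ and $g_j(x',y)$. By (F), each remaining term changes by $O(t\rho^{w-|k-j|})$ when $x$ is replaced by $x'$. These changes also sum to $O(t\rho^{w/2})$. ∎

**Proof of Lemma 3.** Use the labels of Lemma 4. Since $\tilde Z_k$ depends on $Z$ only through $Z_1,\dots,Z_{k+1}$, both samplers can be run from left to right. After $Z_1$ is drawn, step $k$ draws $Z_{k+1}$, then $\tilde Z_k$, then the $k$th letter. Couple the two runs maximally at each step, given their histories.

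Let $j$ be as in the lemma, so that $j$ is active. Consider the steps $k\in[j-\ell/2,j]$. The law of $Z_{k+1}$ is proportional to row $Z_k$ of $\Psi_{k+1}(x_{k+1})$, multiplied entrywise by a backward vector. The backward vectors of the two models are at distance $O(t+\rho^\ell)=O(t)$. The backward vectors and the vectors $\mathcal N_{k-1}$ have bounded ratios between their entries. So every outcome of the step has probability bounded below in both runs.

Suppose that the runs have agreed in the last $s$ steps of this range. The recursion (2) then shows that their vectors $v_k$ are at distance $O(t+\rho^s)$. Hence the conditional probability of disagreement at step $k$ is at most $q_s+C't$, where
$$q_s=\min(1-c',\,C'\rho^s)$$
for constants $c'\in(0,1)$ and $C'$.

We compare with an auxiliary counter, as in [6]. Realize the coupling with independent uniform variables $U_k$, so that disagreement forces $U_k\le q_s+C't$. Let $s'$ start from zero at step $j-\ell/2$. It returns to zero when $U_k\le q_{s'}$, and otherwise it increases by one.

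Except with probability $O(\ell t)$, no $U_k$ falls in $(q_{s'},q_{s'}+C't]$. In that case $s\ge s'$ throughout, because $q_s$ is nonincreasing. Disagreement at step $j$ then forces a return of $s'$ at that step.

The return time $T$ of the counter satisfies
$$\mathbb P[T=s+1]\le C'\rho^s,\qquad\mathbb P[T=\infty]=\prod_s(1-q_s)>0 .$$
So $\mathbb E[z^T;T<\infty]<1$ for some constant $z>1$. Summing over the number of returns shows that a return after exactly $k$ steps has probability $O(z^{-k})$. The probability of disagreement at $j$ is therefore $O(\ell t+z^{-\ell/2})$, which is $O(\ell t)$ when $C_2$ is large. ∎

### C Proofs of the lower bounds

**Proof of Proposition 1.** Let $s_j,s'_j,\tilde s_j,s_j^*$ be the column sums of $X,X',\tilde X,X^*$, divided by $\sqrt n$. Let $\bar\Phi$ be the standard normal tail function.

(a) Take $W_j=|\tilde s_j|-|s_j|$ on $p_1\le p_0$ of the given columns, and $W_j=0$ elsewhere. On these columns $W_j$ is within $2c$ of $W'_j=|s'_j|-|s_j|$. The pairs $(s_j,s'_j-s_j)$ are independent across columns, and each converges in law to a pair of independent standard normals. In the limit, for $u>2c$,
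$$\mathbb P[W'_j>u+2c]\ge\bar\Phi(u+2c),\qquad\mathbb P[W'_j<-u+2c]\le4\bar\Phi(u-2c)^2 .$$
The second bound holds because the event forces both normals to exceed $u-2c$ in absolute value. The ratio of the second bound to the first tends to zero as $u\to\infty$.

We can thus choose $u$ and $p_1$ so that, with limiting probability above $0.99$, at least $1/\alpha$ of the $W_j$ exceed $u$ and none is below $-u$. The filter then makes a selection, and all variables are null.

(b) Give the columns independent random means $\theta_ju/\sqrt n$, with $\theta_j$ uniform on $\pm1$. Choose $u$ so that $\bar\Phi(u-2c)<1/20$. Consider the given columns with $|s_j|\le1/u$. Their number is large, with high probability, when $p_0$ is large.

Conditionally on $(X,\tilde X)$, their signs $\theta_j$ are independent, with odds at most $e^2+o(1)$ in either direction. So with high probability more than a tenth of these columns have $\theta_j\tilde s_j\le0$. On the other hand, $X^*$ is independent of $X$ given the means. So with high probability fewer than a tenth have $\theta_js^*_j\le2c$.

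When both events occur, $|\tilde s_j-s_j^*|>2c$ for some $j$. Neither probability depends on the coupling. The two failure probabilities sum to less than $0.01$ on average over the means, and hence for some fixed choice of the means. ∎

**Proof of Proposition 2.** Let $\mathcal K$ be the kernel of the generator, and suppose $\mathcal K(\tilde x|x)>0$. Let $(y,\tilde y)$ be obtained from the matrices $(x,\tilde x)$ by swapping column $j$. Invariance means that
$$P^{\otimes n}(x)\,\mathcal K(\tilde x|x)=P^{\otimes n}(y)\,\mathcal K(\tilde y|y).$$
Taking $P$ uniform shows that the two values of $\mathcal K$ are equal.

Now let $P$ be the equal mixture of the uniform law and a point mass at a sequence $v$. This is a two-state HMM. The identity shows that $v$ occurs equally often among the rows of $x$ and of $y$. If $y\ne x$, some row of $y$ differs from a row of $x$ in exactly one place, and it must itself be a row of $x$. This contradicts the assumption on $x$. ∎

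**Proof of Proposition 3.** We hide a weak parity in the model, using an encoding like that of [14]. Put $L=\lceil4\log_2n\rceil$ and $\beta=\sqrt{(\log n)/n}$. Divide the stretch into $\lceil1/\alpha\rceil$ independent blocks of $L+1$ sites, and let all other sites be fair coins. For $S\subset[1,L]$, give a block the law
$$2^{-L-1}\big(1+\beta\chi^S(x)\big),\qquad\chi^S(x)=x_{L+1}\prod_{k\in S}x_k . \tag{10}$$

*The model.* Let the hidden state be $(y_k,v_k)\in\{\pm1\}^2$, and let $\zeta_k,\zeta'_k$ be independent signs with mean $0.96$. For $k\le L$, draw $v_k$ uniformly and set $y_k=y_{k-1}v_k^{\mathbf 1\{k\in S\}}\zeta_k$, with $y_0=1$. Draw $y_{L+1}$ uniformly. Let $v_{L+1}$ be $y_L$ times an independent sign with mean $\beta'\in[0,0.96]$. Emit $x_k=v_k\zeta'_k$.

All transition and emission probabilities are at least $0.01$. The resulting law is (10) with amplitude $\beta'\,0.96^{L+|S|+1}$. Since $8\log_2(1/0.96)<1/2$, for large $n$ we can choose $\beta'$ to make this amplitude equal to $\beta$.

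*The response and the statistic.* Let $Y$ encode the products $\prod_{k\in S}x_k$ of all the blocks. The last site of each block is then null. For such a site $j$, put
$$W_j=\sum_i(X_{ij}-\tilde X_{ij})\,Y_i^{(j)}=2\sum_{i\in I}\chi^S(X_i).$$
Here $Y_i^{(j)}$ is the product recorded for that block, and $I$ is the set of rows with $\tilde X_{ij}\ne X_{ij}$. Put $W_j=0$ at all other sites. If all $\lceil1/\alpha\rceil$ of these statistics are positive, the filter selects exactly these nulls.

Draw the sets $S$ uniformly and independently. It suffices to show that each $W_j$ is positive with probability tending to one.

*The second moment.* Let $\mathbb E_0$ now denote expectation under fair coins, and let $\mathcal L_S=\prod_i(1+\beta\chi^S(X_i))$ be the likelihood ratio of one block. Under fair coins, the vectors $(\chi^S(X_i))_{i\le n}$ are pairwise independent as $S$ varies. Also $\mathbb E_0\mathcal L_S^2=(1+\beta^2)^n\le n$. So the average of the $\mathcal L_S$ has variance at most $n2^{-L}\le n^{-3}$.

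Each block is therefore within $o(1)$ of fair coins in total variation. In particular, $|I|\ge cn$ with probability tending to one. When studying one block, we may also replace the others by fair coins. Put
$$\Xi_{ii'}=2^{-L}\sum_S\mathcal L_S\,\big(\chi^S(X_i)-\beta\big)\big(\chi^S(X_{i'})-\beta\big).$$
The diagonal terms are nonnegative, with $\mathbb E_0\Xi_{ii}\le1$. For $i\ne i'$, the mean is zero and the variance is at most $16n^{-3}$.

If $W_j\le0$, then $|\sum_{i\in I}(\chi^S(X_i)-\beta)|\ge\beta|I|$. The set $I$ is chosen from $X$ without access to $S$. Markov's inequality therefore gives
$$\mathbb P[W_j\le0,\ |I|\ge cn]\le\frac{\sum_{i,i'}\mathbb E_0|\Xi_{ii'}|}{\beta^2c^2n^2}+o(1)\le\frac{n+4\sqrt n}{c^2\,n\log n}+o(1)\to0 .$$
The FDR averaged over the sets $S$ tends to one, and so does its maximum. ∎
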